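\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\fnorm}[1]{\| #1\|_F}
\newcommand{\snorm}[1]{\| #1\|_{\mathrm{sp}}}
\newcommand{\amsample}{m_a(d,k,r,\epsilon)}

\title{The Sample Complexity of Active Subspace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting a $k$-dimensional subspace to a distribution on the unit ball of $\reals^d$ when the learner sees only $r\ge 2$ attributes, of its own choice, from each instance. For all $k\le d/2$ and $\epsilon\le 1/64$, we show that
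$\Theta\big(\frac{k}{\epsilon^2}+\frac{dk}{r\epsilon}+\frac{dk^2}{r^2\epsilon^2}\big)$
instances are necessary and sufficient for expected excess loss $\epsilon$. The bounds match up to a universal constant, and the algorithm is efficient. This settles a question of Gonen, Rosenbaum, Eldar and Shalev-Shwartz.
\end{abstract}

\section{Introduction}\label{sec:intro}
Principal Component Analysis (PCA) summarizes high-dimensional data by a subspace of low dimension. When every attribute has a cost, as with medical tests or sensor readings, one may be able to measure only a few attributes of each instance. It is then natural to ask which attributes to measure, and how many additional instances make up for the attributes that are not measured.

We work in the \emph{active} model of \citet{gonen}. An unknown distribution $P$ is supported on the Euclidean unit ball of $\reals^d$. The learner receives $m$ independent instances from $P$, one at a time, and selects at most $r$ attributes of each to observe. The selection may be random and may depend on earlier observations. The learner then returns an orthogonal projection $\hat\Pi$ of rank $k$. Its \emph{excess loss} is
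\[
\cE(\hat\Pi)=\bE_{x\sim P}\|x-\hat\Pi x\|^2-\min_{\Pi}\bE_{x\sim P}\|x-\Pi x\|^2
=\max_{\Pi}\inner{\Pi-\hat\Pi,C}~,
\]
where $\Pi$ ranges over rank-$k$ orthogonal projections, $C=\bE[xx^\top]$, and $\inner{A,B}=\tr(A^\top B)$. The \emph{sample complexity} $\amsample$ is the least $m$ for which some learner has $\bE\,\cE(\hat\Pi)\le\epsilon$ for every $P$. Its ratio to the full-information sample complexity, which is of order $k/\epsilon^2$, is called the \emph{price of partial information}.

\citet{gonen} showed that the task is impossible for $r=1$. For $r\ge2$ they gave two algorithms, POPCA and MBEG, whose respective bounds are
\begin{equation}\label{eq:old}
O\left(\frac{d^2k}{r^2\epsilon^2}\right)
\qquad\text{and}\qquad
O\left(\Big(\frac{dk^2}{r\epsilon^2}+d^3r\Big)\log d\right)~.
\end{equation}
They also proved the lower bounds $\Omega(k/\epsilon^2)$ and, for $k=1$, $\Omega(d/(r\epsilon))$. Because of the term $d^3r$, MBEG has a price nearly linear in $d/r$ only when $\epsilon$ is very small. They asked whether a linear price is possible at every accuracy, or whether the lower bounds can be strengthened.

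\subsection{Our Contribution}\label{sec:main}
We determine the sample complexity in all four parameters. For $2\le r\le d$, $1\le k\le d/2$ and $\epsilon\in(0,1/64]$,
\begin{equation}\label{eq:main}
\amsample=\Theta\left(\frac{k}{\epsilon^2}+\frac{dk}{r\epsilon}+\frac{dk^2}{r^2\epsilon^2}\right)~.
\end{equation}
The price of partial information is therefore $\Theta(1+d\epsilon/r+dk/r^2)$. If $k=O(r)$, the price is $O(d/r)$ at every accuracy. If $k/r$ is unbounded, it is not $O(d/r)$ at any accuracy in the stated range. The price can also be far below $d/r$: it is constant as soon as $r\ge\max\{\sqrt{dk},d\epsilon\}$.

The upper bound (Theorem~\ref{thm:upper}) is attained by an algorithm that we call Active Subspace Elimination (ASE). It keeps a candidate subspace, estimates the covariance on that subspace, and discards a constant fraction of its dimensions. The difficulty is that the estimates are heavy-tailed, and our bounds on them give no useful control of the spectral norm of the error. We give two elimination rules whose analysis needs only second moments. The main one discards \emph{random} directions, drawn from a Gaussian distribution whose variance is larger where the estimated eigenvalues are smaller.

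The lower bound (Theorem~\ref{thm:lower}) holds even for learners that choose the attributes of an instance one by one, after seeing the previous values. ASE does not use this freedom, so \eqref{eq:main} holds with or without it.

\subsection{Related Work}\label{sec:related}
The closest work is \citet{gonen}. To our knowledge, the bounds quoted above are the best previously known for this model.

Several ingredients of our estimator come from earlier work on learning with few attributes. Multiplying independent unbiased estimates formed from one instance is standard in attribute-efficient regression \citep{cesa,hazan}. \citet{kukliansky} use a preliminary phase to estimate the second moments of the attributes, and then sample accordingly. \citet{pavez} use a similar idea for covariance estimation in the Frobenius norm. Sampling according to the diagonal of a maintained matrix appears in MBEG. The trade-off between the number of instances and the number of entries read from each has also been studied for Toeplitz covariance matrices \citep{eldar}.

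The outer loop of ASE is modelled on the Median Elimination algorithm of \citet{evendar}, which removes a logarithmic factor from the complexity of finding a nearly best arm in a multi-armed bandit. The analysis of our randomized rule uses a Gaussian pseudo-inverse calculation familiar from randomized low-rank approximation \citep{halko}.

In Bandit PCA \citep{kotlowski}, the learner plays a unit vector $w$ and, in the rank-one case, observes $\inner{w,x}^2$. \citet{blanchard} recently determined the minimax regret up to logarithmic factors, with an algorithm that explores nested subspaces. \citet{saad} estimate a leading eigenvector from two adaptive linear measurements per instance, under an eigengap assumption. These works concern $k=1$, and their measurements may involve all $d$ attributes. They do not apply to our model.

\section{The Active Setting}\label{sec:active}
We first describe ASE and bound its sample complexity. We then prove that the bound is optimal, and discuss the running time.

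Throughout, $s=\lfloor r/2\rfloor$, and $\lesssim$ denotes inequality up to a universal constant factor. We use the same letter for a subspace $V\subseteq\reals^d$ and for the orthogonal projection onto it. A matrix of the form $VMV$ is regarded as an operator on $V$, so it has $\dim V$ eigenvalues. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order. We write $z_+=\max\{z,0\}$, and apply this function to symmetric matrices through their eigenvalues. For $\dim V\ge k$, let
\[
\opt(V)=\sum_{i=1}^k\lambda_i(VCV)~.
\]
This is the largest value of $\inner{\Pi,C}$ over rank-$k$ projections with range in $V$.

\subsection{Active Subspace Elimination (ASE)}

\subsubsection{Estimating the covariance on a subspace}
The procedure $\textsc{Pilot}(\tau)$ takes a real budget $\tau>0$. It partitions $[d]$ into $\lceil d/s\rceil$ groups of size at most $s$, and observes each group on its own $\lfloor\tau\rfloor$ fresh instances. For each attribute $a$, it returns the sum $S_a$ of the squares of the observed values. Note that $\bE\sum_aS_a\le\lfloor\tau\rfloor$.

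The procedure $\textsc{Estimate}(V,t,\tau)$ takes a subspace $V$ of dimension $D$, positive thresholds $t=(t_1,\dots,t_d)$, and a budget $\tau$. The thresholds define a truncated instance $\bar x$ by $\bar x_a=x_a$ if $x_a^2\le t_a$, and $\bar x_a=0$ otherwise. The all-ones vector $t=\one$ gives $\bar x=x$. The procedure runs a fresh $\textsc{Pilot}(\tau)$ and forms the distribution
\[
p_a=\frac{V_{aa}}{2D}+\frac{t_a+S_a}{2Z}~,\qquad Z=\sum_{b=1}^d(t_b+S_b)~.
\]
For each of $N=\lceil\tau d/s\rceil$ fresh instances $x$, it draws attributes $a_1,\dots,a_{2s}$ independently from $p$, observes them, and computes
\[
y=\frac1s\sum_{j=1}^{s}\frac{\bar x_{a_j}}{p_{a_j}}Ve_{a_j}~,\qquad
z=\frac1s\sum_{j=s+1}^{2s}\frac{\bar x_{a_j}}{p_{a_j}}Ve_{a_j}~.
\]
It returns the average $\hat A$ of the $N$ matrices $\frac12(yz^\top+zy^\top)$. With each call we associate the quantities
\begin{equation}\label{eq:params}
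A=V\,\bE[\bar x\bar x^\top]\,V~,\quad E=\hat A-A~,\quad T=\sum_{a}t_a~,\quad
\nu=\frac{D}{d\tau}~,\quad \delta=\sqrt{\Big(1+\frac T\tau\Big)\frac{\nu}{s}}~.
\end{equation}
Since $A\succeq0$ and $\tr A\le1$, we have $\lambda_j(A)\le1/j$. The numbers $\nu$ and $\delta$ are known to the learner.

\subsubsection{Discarding directions}
Given $\hat A$, each of the following rules removes $\ell=\lfloor D/16\rfloor$ dimensions from $V$.

The \emph{coarse rule} lets $Q$ be the span of $\ell$ orthonormal eigenvectors of $\hat A$ whose eigenvalues are smallest in absolute value. It returns $V'=V\cap Q^\perp$.

The \emph{fine rule} computes
\begin{equation}\label{eq:fine}
\mu=\lambda_{\lceil D/2\rceil}(\hat A_+)~,\quad
\eta=\delta+(\mu-4/D)_+~,\quad
\theta=\mu+\eta~,\quad
\Phi=\big((\theta I-\hat A_+)_+\big)^{1/2}~.
\end{equation}
It draws a matrix $\Gamma$ whose $\ell$ columns are independent standard Gaussian vectors in $V$, and returns $V'=\{v\in V:\Gamma^\top\Phi v=0\}$. The rank of $\Phi$ is at least $D/2$, so $\dim V'=D-\ell$ almost surely.

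ASE (Algorithm~\ref{alg:ASE}) uses the two rules in succession. While $D$ is large, it truncates the instances to control the variance. In this phase it uses the coarse rule, for which the bias of truncation is paid only once. That rule also loses about $k/D$ per round, which is too much when $D$ is small. By then, however, the variance is acceptable without truncation, and ASE switches to the fine rule.

\begin{algorithm}[ht]
\caption{Active Subspace Elimination}\label{alg:ASE}
\begin{algorithmic}
\STATE \textbf{Input:} $k\le d$, $2\le r\le d$, and an integer $n\ge1$
\STATE run $\textsc{Pilot}(n)$ and set $t_a=S_a+1/d$ for all $a\in[d]$
\STATE $V=\reals^d$
\WHILE{$D:=\dim V>16(k+s)$}
\IF{$D>n$}
\STATE $\hat A=\textsc{Estimate}\big(V,\,t,\,n(D/d)^{1/4}\big)$
\STATE replace $V$ by the output of the coarse rule
\ELSE
\STATE $\hat A=\textsc{Estimate}\big(V,\,\one,\,n(D/\min\{n,d\})^{1/4}\big)$
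\STATE replace $V$ by the output of the fine rule
\ENDIF
\ENDWHILE
\STATE $\hat A=\textsc{Estimate}(V,\one,n)$
\STATE return the projection $\hat\Pi$ onto $k$ leading eigenvectors of $\hat A$ in $V$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of ASE}
This section proves the upper bound.

\begin{theorem}\label{thm:upper}
Let $1\le k\le d$ and $2\le r\le d$. ASE uses $O(nd/s)$ instances, and for every $P$ its output satisfies
\begin{equation}\label{eq:risk}
\bE\,\cE(\hat\Pi)\lesssim\frac kn+\frac{k}{\sqrt{ns}}+\sqrt{\frac{ks}{nd}}~.
\end{equation}
Consequently, for every $\epsilon\in(0,1)$,
\[
\amsample\lesssim\frac{k}{\epsilon^2}+\frac{dk}{r\epsilon}+\frac{dk^2}{r^2\epsilon^2}~.
\]
\end{theorem}

We need three lemmas. Each concerns a single call of \textsc{Estimate} with fixed arguments, and uses the notation \eqref{eq:params}. The first bounds the second moments of the error.

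\begin{lemma}\label{lem:est}
We have $\bE\fnorm{E}^2\le(1+2D/s)^2/N$. If $D\ge s$, then for every fixed $u\in V$,
\[
\bE\fnorm{E}^2\le9D\delta^2\qquad\text{and}\qquad
\bE\|Eu\|^2\le3\nu\,u^\top Au+6\delta^2\|u\|^2~.
\]
\end{lemma}
\begin{proof}
Given $p$ and $x$, the vectors $y$ and $z$ are independent and identically distributed, with mean $V\bar x$. Since $\|Ve_a\|^2=V_{aa}\le2Dp_a$,
\[
\bE[\|y\|^2\mid p,x]\le1+\frac{2D}{s}~,\qquad
\bE[\inner{z,u}^2\mid p,x]\le\inner{\bar x,u}^2+\frac1s\sum_au_a^2\frac{\bar x_a^2}{p_a}~.
\]
Given $p$, the matrix $\hat A$ is an average of $N$ independent matrices with mean $A$. Hence $\bE\fnorm E^2\le\bE[\|y\|^2\|z\|^2]/N\le(1+2D/s)^2/N$, and
\begin{equation}\label{eq:Eu}
\bE\|Eu\|^2\le\frac{\bE[\|y\|^2\inner{z,u}^2]}{N}
\le\frac{1+2D/s}{N}\left(u^\top Au+\frac1s\sum_au_a^2\,\bE\frac{\bar x_a^2}{p_a}\right)~.
\end{equation}

Fix $a$, and let $Z'=Z+\sum_bx_b^2$, where $b$ ranges over the pilot group of $a$. With the convention $0/0=0$, the definition of $\bar x_a$ gives
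\[
\frac{\bar x_a^2}{p_a}\le2Z\frac{\bar x_a^2}{t_a+S_a}\le2Z'\frac{x_a^2}{x_a^2+S_a}~.
\]
The instance $x$ and the $\lfloor\tau\rfloor$ pilot instances of this group are exchangeable. Both $Z'$ and $x_a^2+S_a$ are symmetric functions of them. Therefore
\[
\bE\frac{\bar x_a^2}{p_a}\le\frac{2\,\bE Z'}{\lfloor\tau\rfloor+1}
\le\frac{2(T+\lfloor\tau\rfloor+1)}{\lfloor\tau\rfloor+1}\le2\Big(1+\frac T\tau\Big)~.
\]
If $D\ge s$, then $(1+2D/s)/N\le3\nu$ and $(1+2D/s)^2/N\le9D\nu/s\le9D\delta^2$. Substituting in \eqref{eq:Eu} completes the proof.
\end{proof}

The second lemma shows that the coarse rule nearly preserves every fixed vector that is dominated by $A$.

\begin{lemma}\label{lem:coarse}
Let $D>16(k+s)$. Let $g\in\reals^d$ be a fixed vector with $\inner{g,v}^2\le v^\top Av$ for all $v\in V$. Then the subspace $Q$ discarded by the coarse rule satisfies
\[
\bE\|Qg\|^2\lesssim1/D+\delta+\nu~.
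\]
\end{lemma}
\begin{proof}
Put $\zeta=1/D+\delta$ and $j=\lceil D/4\rceil$. Since $2j-1\le D-\ell+1$, Weyl's inequality gives
\[
\snorm{Q\hat A}=\sigma_{D-\ell+1}(\hat A)\le\sigma_j(A)+\sigma_j(E)\le\frac4D+\frac{2\fnorm E}{\sqrt D}~.
\]
So $\bE\snorm{Q\hat A}^2\lesssim\zeta^2$ by Lemma~\ref{lem:est}.

The assumption on $g$ means that $Vg=A^{1/2}h$ for some $h$ with $\|h\|\le1$. Split $h$ along the eigenspaces of $A$ with eigenvalues above $\zeta$ and at most $\zeta$. This gives $Vg=Aw+g'$ for fixed vectors $w,g'\in V$ with
\[
w^\top Aw\le1~,\qquad\|w\|^2\le1/\zeta~,\qquad\|g'\|^2\le\zeta~.
\]
Now $Qg=Q\hat Aw-QEw+Qg'$. Applying Lemma~\ref{lem:est} to $w$, we obtain
$\bE\|Qg\|^2\lesssim\zeta^2/\zeta+(\nu+\delta^2/\zeta)+\zeta\lesssim\zeta+\nu$.
\end{proof}

The third lemma shows that the fine rule avoids the term $1/D$. It requires no eigengap.

\begin{lemma}\label{lem:fine}
Let $D>16(k+s)$ and $t=\one$. Then the output $V'$ of the fine rule satisfies
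\[
\bE[\opt(V)-\opt(V')]\lesssim k(\delta+\nu)~.
\]
\end{lemma}

The proof is given in Appendix~\ref{app:fine}. The idea is that the Frobenius bound forces the error to be small on a large subspace, although the learner does not know which one. Since the $\ell$ constraints defining $V'$ are random, an important eigenvector of $A$ can be moved into $V'$ by a small correction taken from that subspace.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The dimensions $D$ of the successive rounds are deterministic. Each round multiplies $D$ by a factor in $[15/16,31/32]$. In particular, the final dimension is at least $k$, and sums of powers of $D$ over rounds are bounded by geometric series.

\emph{Number of instances.} Every call of \textsc{Estimate} has $\tau d/s\ge1$, because $\tau\ge nD/d$ and $D>s$ inside the loop. A call therefore uses at most $4\tau d/s$ instances. The budgets sum to $O(n)$, so the total, including the initial pilot, is $O(nd/s)$.

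\emph{Coarse rounds.} Let $V_1$ be the subspace after all coarse rounds. Let $(\lambda_i,u_i)$, $i\le k$, be leading eigenpairs of $C$. Fix $i$ with $\lambda_i>0$, and put $f(x)=\inner{x,u_i}/\sqrt{\lambda_i}$. Then $\bE f^2=1$ and $\bE[xf]=\sqrt{\lambda_i}u_i$. Given the thresholds $t$, define
\[
g=\bE_x[\bar xf]~,\qquad\pi_a=\Pr\nolimits_x[x_a^2>t_a]~.
\]
At most one of $n+1$ nonnegative numbers exceeds the sum of the others. By exchangeability, $\bE\pi_a\le1/(n+1)$. The Cauchy--Schwarz inequality in each coordinate now gives
\begin{equation}\label{eq:bias}
\bE\|\sqrt{\lambda_i}u_i-g\|^2\le\sum_a\bE[\pi_a]\,\bE[x_a^2f^2]\le\frac1n~.
\end{equation}
Also, $\inner{g,v}^2\le\bE_x\inner{\bar x,v}^2$ for all $v$, and $g$ depends only on $t$. Hence Lemma~\ref{lem:coarse} applies to $g$ in every coarse round, conditionally on the past. Since $\bE T\le n+1\le2n$, a coarse round of dimension $D$ has
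\[
\nu=\frac{(D/d)^{3/4}}{n}~,\qquad\bE\delta^2\le\frac{3(D/d)^{1/2}}{ns}~,\qquad D>n~.
\]
The discarded subspaces are mutually orthogonal and span $V_1^\perp$. Summing over the rounds gives $\bE\|(I-V_1)g\|^2\lesssim1/n+1/\sqrt{ns}$. By \eqref{eq:bias}, the same bound holds for $\lambda_i\,\bE\|(I-V_1)u_i\|^2$. The matrix $V_1CV_1$ dominates $\sum_{i\le k}\lambda_iV_1u_iu_i^\top V_1$, which has rank at most $k$. Thus $\opt(V_1)\ge\sum_{i\le k}\lambda_i\|V_1u_i\|^2$, and
\begin{equation}\label{eq:phase1}
\bE[\opt(\reals^d)-\opt(V_1)]\lesssim\frac kn+\frac k{\sqrt{ns}}~.
\end{equation}

\emph{Fine rounds.} Let $d_1=\min\{n,d\}$, and let $V_2$ be the subspace at the end of the loop. A fine round has $D\le d_1$, $T=d$ and $\tau=n(D/d_1)^{1/4}$. Hence
\[
\nu\le\frac{(D/d_1)^{3/4}}{n}~,\qquad
\delta^2=\frac\nu s+\frac{D}{s\tau^2}\le\frac{2(D/d_1)^{1/2}}{ns}~.
\]
Summing Lemma~\ref{lem:fine} over the rounds gives
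\begin{equation}\label{eq:phase2}
\bE[\opt(V_1)-\opt(V_2)]\lesssim\frac kn+\frac k{\sqrt{ns}}~.
\end{equation}

\emph{The last call.} Let $\Pi$ attain $\opt(V_2)$. Since $\inner{\Pi-\hat\Pi,\hat A}\le0$, we have $\inner{\Pi-\hat\Pi,C}\le\inner{\hat\Pi-\Pi,E}\le\sqrt{2k}\fnorm E$. Using Lemma~\ref{lem:est}, $\dim V_2\le16(k+s)$ and $k\le d$,
\begin{equation}\label{eq:phase3}
\bE[\opt(V_2)-\inner{\hat\Pi,C}]\lesssim\Big(1+\frac ks\Big)\sqrt{\frac{ks}{nd}}\le\sqrt{\frac{ks}{nd}}+\frac k{\sqrt{ns}}~.
\end{equation}

Adding \eqref{eq:phase1}, \eqref{eq:phase2} and \eqref{eq:phase3} proves \eqref{eq:risk}. For the sample complexity, take
$n=\big\lceil c\big(\frac k\epsilon+\frac{k^2}{s\epsilon^2}+\frac{ks}{d\epsilon^2}\big)\big\rceil$
with a large universal constant $c$, and recall that $s\ge r/3$.
\end{proof}

\subsection{Optimality of ASE}
We now show that all three terms are necessary. In this section and in Appendices~\ref{app:dense} and~\ref{app:sparse}, the learner may query the attributes of an instance sequentially, with each query depending on all earlier answers.

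\begin{theorem}\label{thm:lower}
Let $1\le k\le d/2$, $2\le r\le d$ and $\epsilon\in(0,1/64]$. A learner with $\bE\,\cE(\hat\Pi)\le\epsilon$ for every $P$ must use
\[
m=\Omega\left(\frac{k}{\epsilon^2}+\frac{dk}{r\epsilon}+\frac{dk^2}{r^2\epsilon^2}\right)
\]
instances. Therefore, \eqref{eq:main} holds.
\end{theorem}

The proof uses two families of distributions. In the first, the subspace is visible only through weak correlations between attributes.

\begin{lemma}\label{lem:dense}
There is a universal constant $c>0$ with the following property. Let $k\le d/2$, $\beta\in(0,1/4]$ and $\beta r\le k$. For every learner that uses $m\le c\,dk^2/(r^2\beta^2)$ instances, there is a distribution on which $\bE\,\cE(\hat\Pi)\ge\beta/12$.
\end{lemma}

In the second, the subspace is spanned by $k$ coordinates that are rarely nonzero. This is a $k$-fold version of the construction that \citet{gonen} used for $k=1$.

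\begin{lemma}\label{lem:sparse}
Let $k\le d/2$ and $\beta\in(0,1/4]$. For every learner that uses $m\le dk/(256\,r\beta)$ instances, there is a distribution on which $\bE\,\cE(\hat\Pi)\ge\beta/8$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:dense} and~\ref{app:sparse}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\beta=16\epsilon$, so that $\beta/12>\epsilon$. Lemma~\ref{lem:sparse} gives $m=\Omega(dk/(r\epsilon))$. If $\beta r\le k$, Lemma~\ref{lem:dense} gives $m=\Omega(dk^2/(r^2\epsilon^2))$. If $\beta r>k$, the same conclusion follows from $dk^2/(r^2\epsilon^2)\le16\,dk/(r\epsilon)$.

The term $k/\epsilon^2$ is the known full-information bound, and it also follows from Lemma~\ref{lem:dense}. Run the learner on instances from $\reals^{2k}$ padded with zeros. The leading $2k\times2k$ block of $\hat\Pi$ has rank at most $k$ and eigenvalues in $[0,1]$. It is therefore dominated by a rank-$k$ projection of $\reals^{2k}$, whose excess loss is no larger. Lemma~\ref{lem:dense}, with both $d$ and $r$ replaced by $2k$, gives $m=\Omega(k/\epsilon^2)$.
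\end{proof}

\subsection{Implementation of ASE}
In \textsc{Estimate}, the projection $V$ can be applied once, after averaging. Each instance then changes $O(r^2)$ entries of a running sum. The rest of a round consists of a constant number of matrix products and factorizations, which we count as $O(d^3)$ operations each. There are $O(\log d)$ rounds, so the running time on $m$ instances is $O(mr^2+d^3\log d)$. In comparison, MBEG spends $O(d^3)$ operations on every instance.

\subsection{Comparison with the earlier bounds}\label{sec:comparison}
Theorem~\ref{thm:upper} removes the term $d^3r\log d$ from the bound of MBEG in \eqref{eq:old}. It improves the other term by a factor of order $\min\{r,\,k/\epsilon,\,dk/r\}\log d$. It improves the bound of POPCA by a factor of order $\min\{d^2/r^2,\,d/(r\epsilon),\,d/k\}$. The following table gives three examples, with constants omitted.
\begin{center}
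\begin{tabular}{lccc}
\hline
Regime & Earlier lower bound & Earlier upper bound & True order\\
\hline
$k=1$, $r=2$, $\epsilon=d^{-1/2}$ & $d^{3/2}$ & $d^3$ & $d^2$\\
$k=1$, $r=\sqrt d$, $\epsilon=d^{-1/2}$ & $d$ & $d^2$ & $d$\\
$k=d/2$, $r=2$, $\epsilon$ constant & $d$ & $d^3$ & $d^3$\\
\hline
\end{tabular}
\end{center}
When $k$, $r$ and $\epsilon$ are all constant, which is the case singled out by \citet{gonen} in posing their question, the upper bound drops from $O(d^2)$ to the optimal $O(d)$. The second row of the table shows that the lower bound $\Omega(d/(r\epsilon))$ does not force a price of order $d/r$: there, $\sqrt d$ attributes per instance are as useful as all $d$, up to a constant factor.

\section{Discussion}\label{sec:discussion}
We characterized the sample complexity of active subspace learning up to a universal constant. The three terms in \eqref{eq:main} have separate sources. The first is the sampling error that is present even with full information. The second is the cost of finding rarely active attributes, and it decreases with the number $r$ of observed attributes. The third is the cost of detecting weak correlations, and it decreases with the number of observed pairs, which is of order $r^2$.

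Two questions remain. ASE changes its sampling distribution $O(\log d)$ times, and we do not know whether a constant number of changes can achieve \eqref{eq:main}. Also, our lower bound assumes $k\le d/2$. The upper bound holds for all $k$, but it need not be tight when $d-k$ is much smaller than $d$.

\appendix

\section{Proof of Lemma~\ref{lem:fine}}\label{app:fine}
Since $t=\one$, we have $A=VCV$. Let $\lambda_1\ge\dots\ge\lambda_D$ be its eigenvalues, with fixed orthonormal eigenvectors $u_1,\dots,u_D$. We construct a $k$-dimensional subspace of $V'$ whose value is close to $\opt(V)=\sum_{i\le k}\lambda_i$. Until Section~\ref{app:conclude} we condition on $\hat A$, so that only $\Gamma$ is random.

\subsection{A subspace on which the estimate is accurate}
Let $F=\hat A_+-A$ and $\rho=4\fnorm E/\sqrt D$. The map $M\mapsto M_+$ is the Frobenius projection onto the positive semidefinite cone, which contains $A$. Hence $\fnorm F\le\fnorm E$, and at most $\ell$ eigenvalues of $F$ exceed $\rho$ in absolute value. Weyl's inequality gives $\mu\le\lambda_{\lceil D/2\rceil-\ell}+\rho$. Since $k\le\ell\le D/16$, we have $\lceil D/2\rceil-\ell\ge\max\{D/4,\,k+\ell\}$. Thus $\mu\le4/D+\rho$, and
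\begin{equation}\label{eq:weyl}
\eta\le\delta+\rho~,\qquad\lambda_{k+\ell}\ge\mu-\rho~.
\end{equation}

Let $G$ be the intersection of three subspaces of $V$:
\begin{enumerate}
\item the span of the eigenvectors of $\hat A_+$ with eigenvalue at most $\mu$;
\item the span of the eigenvectors of $F$ with eigenvalue in $[-\rho,\rho]$;
\item the orthogonal complement of $u_1,\dots,u_k$.
\end{enumerate}
Then $\dim G\ge D/2-\ell-k\ge6\ell$. On the first subspace, $\Phi^2=\theta I-\hat A_+\succeq\eta I$. So every $b\in G$ satisfies
\begin{equation}\label{eq:G}
\|\Phi b\|^2\ge\eta\|b\|^2~,\qquad
b^\top Ab\ge(\theta-\rho)\|b\|^2-\|\Phi b\|^2~.
\end{equation}

\subsection{Moving the eigenvectors into $V'$}
We claim that for each $i\le k$ there is a random vector $b_i\in G$ such that
\begin{equation}\label{eq:correction}
u_i-b_i\in V'~,\qquad\bE_\Gamma\|\Phi b_i\|^2\le\|\Phi u_i\|^2~.
\end{equation}
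Let $H$ be the image of $G$ under $\Phi$. By \eqref{eq:G}, $\Phi$ is a bijection from $G$ to $H$. Write $\Phi u_i=v+v'$ with $v\in H$ and $v'\perp H$, and put $\Gamma_H=H\Gamma$. Define $b_i\in G$ by
\[
\Phi b_i=v+\Gamma_H(\Gamma_H^\top\Gamma_H)^{-1}\Gamma^\top v'~.
\]
Then $\Gamma^\top\Phi b_i=\Gamma^\top\Phi u_i$, so $u_i-b_i\in V'$. The vector $\Gamma^\top v'$ has law $\cN(0,\|v'\|^2I_\ell)$ and is independent of $\Gamma_H$. The formula for the mean of an inverse Wishart matrix gives $\bE(\Gamma_H^\top\Gamma_H)^{-1}=I_\ell/(\dim H-\ell-1)$. Therefore
\[
\bE_\Gamma\|\Phi b_i\|^2=\|v\|^2+\frac{\ell}{\dim H-\ell-1}\|v'\|^2\le\|\Phi u_i\|^2~,
\]
which proves \eqref{eq:correction}.

\subsection{The large eigenvalues}
Put $h_i=\lambda_i-\theta$. Call an index $i\le k$ \emph{large} if $h_i\ge\eta+\rho$. The large indices are $1,\dots,j$ for some $0\le j\le k$. Let
\[
U=[u_1,\dots,u_j]~,\quad B=[b_1,\dots,b_j]~,\quad M=B^\top B~,\quad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_j)~.
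\]
We have $U^\top B=U^\top AB=0$. Hence the projection $\Pi_1$ onto the column space of $U-B$ has rank $j$, its range lies in $V'$, and
$\inner{\Pi_1,A}=\tr[(I+M)^{-1}(\Lambda+B^\top AB)]$.
By \eqref{eq:G}, $B^\top AB\succeq(\theta-\rho)M-B^\top\Phi^2B$. It follows that
\begin{align}
\tr\Lambda-\inner{\Pi_1,A}
&\le\tr\big[(I+M)^{-1}M(\Lambda-(\theta-\rho)I)\big]+\tr\big[(I+M)^{-1}B^\top\Phi^2B\big]\notag\\
&\le\sum_{i\le j}\Big((h_i+\rho)\|b_i\|^2+\|\Phi b_i\|^2\Big)
\le\sum_{i\le j}\frac{2h_i}{\eta}\|\Phi b_i\|^2~.\label{eq:large}
\end{align}
The second inequality uses $(I+M)^{-1}M\preceq M$, $(I+M)^{-1}\preceq I$ and $\Lambda\succeq(\theta-\rho)I$. The third uses \eqref{eq:G} and $h_i\ge\eta+\rho$.

We next bound $\|\Phi u_i\|$ for a large index $i$. Consider an eigenvector of $\hat A$ with eigenvalue $\alpha$. Its eigenvalue under $\Phi^2$ is $\phi=(\theta-\alpha_+)_+\in[0,\theta]$. If $\phi>0$, then $\lambda_i-\alpha\ge h_i+\phi$, and so
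\[
\frac{h_i\phi}{(\lambda_i-\alpha)^2}\le\frac{\phi}{h_i+\phi}\le\frac{\theta}{h_i+\theta}=\frac{\theta}{\lambda_i}~.
\]
Thus $h_i\Phi^2\preceq(\theta/\lambda_i)(\lambda_iI-\hat A)^2$. Since $(\lambda_iI-\hat A)u_i=-Eu_i$, this gives
\begin{equation}\label{eq:Phiu}
h_i\|\Phi u_i\|^2\le\frac\theta{\lambda_i}\|Eu_i\|^2~.
\end{equation}
By \eqref{eq:fine}, $\eta\ge\delta$ and $\theta\le4/D+2\eta$. Also $\theta\le\lambda_i$. Hence
\[
\frac{\theta}{\eta\lambda_i}\le\kappa_i:=\min\left\{\frac1\delta~,~\frac{2+4/(D\delta)}{\lambda_i}\right\}~.
\]
We define $\kappa_i$ by this formula for all $i\le k$, with $\kappa_i=1/\delta$ if $\lambda_i=0$. It does not depend on $\hat A$. Combining \eqref{eq:correction}, \eqref{eq:large} and \eqref{eq:Phiu},
\begin{equation}\label{eq:large2}
\bE_\Gamma[\tr\Lambda-\inner{\Pi_1,A}]\le2\sum_{i\le k}\kappa_i\|Eu_i\|^2~.
\end{equation}

\subsection{Concluding the lemma}\label{app:conclude}
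The vectors in $\mathrm{span}(u_1,\dots,u_{k+\ell})\cap V'$ that are orthogonal to the range of $\Pi_1$ form a subspace of dimension at least $k-j$. Let $\Pi_2$ project onto a $(k-j)$-dimensional subspace of it. By \eqref{eq:weyl}, $\inner{\Pi_2,A}\ge(k-j)(\mu-\rho)$. For $j<i\le k$ we have $\lambda_i<\theta+\eta+\rho=\mu+2\eta+\rho$. Therefore
\[
\sum_{j<i\le k}\lambda_i-\inner{\Pi_2,A}\le k(2\eta+2\rho)\le k(2\delta+4\rho)~.
\]
The matrix $\Pi_1+\Pi_2$ is a rank-$k$ projection with range in $V'$. Adding \eqref{eq:large2} and taking the expectation over $\hat A$,
\[
\bE[\opt(V)-\opt(V')]\le k(2\delta+4\,\bE\rho)+2\sum_{i\le k}\kappa_i\,\bE\|Eu_i\|^2~.
\]
Lemma~\ref{lem:est} gives $\bE\rho\le12\delta$. Since $\nu\le s\delta^2\le D\delta^2$, it also gives
\[
\kappa_i\,\bE\|Eu_i\|^2\le\kappa_i(3\nu\lambda_i+6\delta^2)\le3\nu\Big(2+\frac4{D\delta}\Big)+6\delta\le6\nu+18\delta~.
\]
The expected loss is thus at most $k(12\nu+86\delta)$. \qed

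\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

\subsection{The adversarial distribution}
Draw $\Theta$ uniformly from $\{-1,1\}^{d\times k}$, and put
\[
K=\Theta\Theta^\top/k~,\qquad R=(1-\beta)I+\beta K~.
\]
Both matrices have unit diagonal. An instance is the unit vector $x=\mathrm{sign}(\xi)/\sqrt d$, where $\xi\sim\cN(0,R)$ and the sign is taken coordinatewise. When the learner queries attribute $a$, we reveal $\xi_a$, which can only help it. We may assume that it makes exactly $r$ distinct queries to each instance. Let $Y$ be the transcript, including the learner's random seed, and let $I(\Theta;Y)$ be the mutual information in nats.

\subsection{A successful learner must acquire information}
We first show that
\begin{equation}\label{eq:needinfo}
I(\Theta;Y)\le dk/40\quad\Longrightarrow\quad\bE\,\cE(\hat\Pi)\ge\beta/12~,
\end{equation}
where the expectation includes the choice of $\Theta$.

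Sheppard's formula for the correlation of Gaussian signs gives $C_{ab}=\frac{2}{\pi d}\arcsin R_{ab}$. On $[-1,1]$ we have $\arcsin z=z+\sum_{j\ge3}c_jz^j$, with $c_j\ge0$ and $\sum_jc_j=\pi/2-1<1$. Hence, for a scalar $c_0$,
\[
C=c_0I+\frac2{\pi d}(\beta K+M)~,\qquad M=\sum_{j\ge3}c_j\beta^jK^{\circ j}~,
\]
where $K^{\circ j}$ is the entrywise power. The Schur product theorem gives $M\succeq0$, and $\tr M\le d\beta^3$. Comparing $\hat\Pi$ with a rank-$k$ projection whose range contains the columns of $\Theta$, we get
\begin{equation}\label{eq:excess}
\cE(\hat\Pi)\ge\frac{2\beta}{\pi}\left(1-\frac{\fnorm{\hat\Pi\Theta}^2}{dk}-\beta^2\right)~.
\end{equation}

Let $\Pi$ be a fixed rank-$k$ projection, $\omega$ a uniform sign vector, and $g$ an independent standard Gaussian vector. Then
\[
\bE e^{\|\Pi\omega\|^2/4}=\bE e^{\inner{\Pi g,\omega}/\sqrt2}\le\bE e^{\|\Pi g\|^2/4}=2^{k/2}~.
\]
The columns of $\Theta$ are independent, so $\bE\exp(\fnorm{\Pi\Theta}^2/4)\le2^{k^2/2}$. Apply the Donsker--Varadhan inequality $\bE_{P_1}f\le\KL(P_1\|P_0)+\ln\bE_{P_0}e^f$, where $P_1$ is the joint law of $(\Theta,Y)$ and $P_0$ is the product of its marginals. Since $k\le d/2$, under the hypothesis of \eqref{eq:needinfo} we obtain
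\[
\bE\fnorm{\hat\Pi\Theta}^2\le4I(\Theta;Y)+2k^2\ln2\le(0.1+\ln2)\,dk\le0.8\,dk~.
\]
Now \eqref{eq:excess} gives $\bE\,\cE(\hat\Pi)\ge\frac{2\beta}\pi(\frac15-\frac1{16})\ge\beta/12$, as claimed.

\subsection{The information in one query}
As in Assouad's method, we flip one entry of $\Theta$ at a time. Let $\Theta^{ai}$ be $\Theta$ with entry $(a,i)$ flipped, and let $P_\Theta$ be the law of $Y$ given $\Theta$. The independence of the entries and the convexity of relative entropy give
\begin{equation}\label{eq:flip}
I(\Theta;Y)\le\sum_{a,i}I(\Theta_{ai};Y\mid\text{the other entries})\le\bE_\Theta\sum_{a,i}\KL(P_\Theta\|P_{\Theta^{ai}})~.
\end{equation}
By the chain rule, each divergence is a sum over the $mr$ queries of the expected divergence between the conditional laws of the answer. All these expectations are under $P_\Theta$, so we may sum over $(a,i)$ inside them.

Fix $\Theta$ and the history before a query. Let $S$ be the set of attributes already observed in the current instance, let $b$ be the queried attribute, and put $J=S\cup\{b\}$. Let $R_S$ be the principal submatrix of $R$ indexed by $S$. Define two vectors supported on $J$, padding with zeros:
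\[
w=e_b-R_S^{-1}R_{S,b}~,\qquad z=R_S^{-1}\xi_S~.
\]
The queries are functions of the seed and of earlier answers. So the conditional law of $\xi_b$ is the usual Gaussian one, $\cN(\mu,v)$, where
\[
\mu=(Rz)_b~,\quad\xi_b-\mu=\inner{w,\xi}~,\quad(Rw)_S=0~,\quad v=(Rw)_b=w^\top Rw\le1~.
\]
Since $v=(1-\beta)\|w\|^2+(\beta/k)\|\Theta^\top w\|^2$ and $\|w\|\ge1$,
\begin{equation}\label{eq:w}
v\ge1/2~,\qquad\|w\|^2\le2~,\qquad\|\Theta^\top w\|^2\le k~.
\end{equation}

Use primes for the same quantities under $\Theta^{ai}$, and let $\Delta=R'-R$. From $w^\top Rz=w'^\top R'z=0$ we get $\mu'-\mu=(w-w')^\top Rz=w'^\top\Delta z$. From $w'^\top R'w=v'$ and $w'^\top Rw=v$ we get $v'-v=w'^\top\Delta w$. As $v,v'\ge1/2$,
\begin{equation}\label{eq:kl}
\KL\big(\cN(\mu,v)\,\|\,\cN(\mu',v')\big)\le\frac{(\mu'-\mu)^2}{2v'}+\frac{(v'-v)^2}{2vv'}
\le(w'^\top\Delta z)^2+2(w'^\top\Delta w)^2~.
\end{equation}

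Define the quadratic form $\psi(y)=\|\Theta^\top y\|^2+k\|y\|^2$. We claim that every vector $y$ supported on $J$ satisfies
\begin{equation}\label{eq:claim}
\sum_{a,i}(w'^\top\Delta y)^2\lesssim\frac{\beta^2}{k^2}\psi(y)~,
\end{equation}
where $w'$ and $\Delta$ depend on $(a,i)$. Only $a\in J$ contribute. Let $\omega_i$ be the $i$-th column of $\Theta$, with the entries outside $J$ set to zero. For $a\in J$,
\[
\Delta_J=-\frac{2\beta}k\Big(\Theta_{ai}(e_a\omega_i^\top+\omega_ie_a^\top)-2e_ae_a^\top\Big)~,\qquad
\snorm{\Delta_J}=\frac{2\beta}{k}\sqrt{|J|-1}\le\frac2{\sqrt r}~,
\]
where we used $\beta r\le k$. The vector $w-w'$ is supported on $S$ and satisfies $R'_S(w-w')_S=(\Delta w)_S$. Since $R'\succeq I/2$, we obtain $\|w-w'\|\le6/\sqrt r$. Consequently,
\[
|w'_a|\le|w_a|+6/\sqrt r~,\qquad|\inner{\omega_i,w'}|\le|\inner{\omega_i,w}|+6~.
\]
Also $|w'_a|\le\sqrt2$, by \eqref{eq:w} for $\Theta^{ai}$. Therefore
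\begin{align*}
(w'^\top\Delta y)^2
&\le\frac{4\beta^2}{k^2}\Big(|w'_a|\,|\inner{\omega_i,y}|+\big(|\inner{\omega_i,w'}|+2|w'_a|\big)|y_a|\Big)^2\\
&\lesssim\frac{\beta^2}{k^2}\Big((w_a^2+1/r)\inner{\omega_i,y}^2+(\inner{\omega_i,w}^2+1)\,y_a^2\Big)~.
\end{align*}
Summing over $a\in J$ and $i\in[k]$, and using \eqref{eq:w}, proves \eqref{eq:claim}.

\subsection{Concluding the lemma}
By \eqref{eq:w}, $\psi(w)\le3k$. To bound $\psi(z)$, note that $z=0$ at the start of an instance. After the query, $z$ becomes
\[
z+w\,(\xi_b-\mu)/v~,
\]
as one checks by multiplying by $R_J$. Given the history, $\xi_b-\mu$ has mean zero and variance $v$. Each query therefore increases $\bE\psi(z)$ by $\bE[\psi(w)/v]\le6k$, and so $\bE\psi(z)\le6kr$ at every query.

By \eqref{eq:kl} and \eqref{eq:claim}, each of the $mr$ queries contributes $O(\beta^2r/k)$ to the right side of \eqref{eq:flip}. Hence
\[
I(\Theta;Y)\lesssim m\beta^2r^2/k~.
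\]
If $m\le c\,dk^2/(r^2\beta^2)$ with $c$ small enough, this gives $I(\Theta;Y)\le dk/40$. By \eqref{eq:needinfo}, the expected excess loss is at least $\beta/12$ on average over $\Theta$, and hence for some $\Theta$. \qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
Let $q=\lfloor d/k\rfloor$, so that $q\ge2$ and $kq\ge d/2$. Fix disjoint blocks $B_1,\dots,B_k\subseteq[d]$ of size $q$, and draw $a_i\in B_i$ uniformly and independently. An instance equals $e_{a_i}$ with probability $\beta/k$ for each $i$, and is zero otherwise. Then
\[
\cE(\hat\Pi)=\frac\beta k\sum_{i=1}^k(1-\hat\Pi_{a_ia_i})~.
\]
Let $\hat a_i$ be the first maximizer of $\hat\Pi_{aa}$ over $a\in B_i$. Then $(1-\hat\Pi_{a_ia_i})+\hat\Pi_{\hat a_i\hat a_i}\ge1$. Since $\tr\hat\Pi=k$, the diagonal entries outside $\{a_1,\dots,a_k\}$ sum to $\sum_i(1-\hat\Pi_{a_ia_i})$. Summing over the indices with $\hat a_i\ne a_i$ therefore gives
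\begin{equation}\label{eq:miss}
\cE(\hat\Pi)\ge\frac{\beta}{2k}\,|\{i:\hat a_i\ne a_i\}|~.
\end{equation}

Fix $i$. Couple the real run with a \emph{null run} that has the same seed and the same instances, except that every instance equal to $e_{a_i}$ is replaced by zero. Call a query a \emph{hit} if it asks for attribute $a_i$ of a replaced instance. The two runs agree until the first hit.

Condition on the seed and on the instances of the null run, which determine that run. Then $a_i$ is still uniform in $B_i$. Independently of $a_i$, each instance was replaced with probability at most $(\beta/k)/(1-\beta)\le2\beta/k$. So the null run guesses $a_i$ with probability $1/q$, and each of its queries to $B_i$ is a hit with probability at most $2\beta/(kq)$.

Let $N_i$ be the number of queries to $B_i$ in the real run, and let $L=kq/(16\beta)$. If $\hat a_i=a_i$, then the null run guesses $a_i$, or one of its first $\lfloor L\rfloor$ queries to $B_i$ is a hit, or $N_i>L$. Thus
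\[
\Pr[\hat a_i=a_i]\le\frac1q+\frac{2\beta L}{kq}+\frac{\bE N_i}{L}\le\frac58+\frac{\bE N_i}{L}~.
\]
Since $\sum_iN_i\le mr$, the average of $\bE N_i/L$ over $i$ is at most $32\beta mr/(dk)\le1/8$. The expected number of indices with $\hat a_i\ne a_i$ is therefore at least $k/4$. By \eqref{eq:miss}, $\bE\,\cE(\hat\Pi)\ge\beta/8$ on average over $(a_1,\dots,a_k)$, and hence for some choice of them. \qed

\end{document}
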